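# Error Bounds and Consistency of Predictive Order Determination: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive order determination (POD), due to Yu, Wang, Liu and Zou (2026), chooses the dimension of a learned representation by a sequence of cross-fitted tests. Its theory consists of a normal null limit, an underestimation bound and, resting on both, a consistency theorem. This paper derives all three from one elementary lemma on held-out means and standard deviations. The main simplification is that underestimation is settled by the law of large numbers, so the entire distributional analysis under the alternative can be removed. The shorter argument also holds for a general loss, needs no learning rate below the true order, and gives the underestimation bound uniformly in the significance level.

## 1 Introduction

A supervised dimension reduction returns an ordered list of coordinates, and the analyst must decide how many to keep. Yu et al. (2026) define the target $d^*$ as the smallest number that attains the optimal prediction risk. Their estimator $\widehat d$ is the first order that a cross-fitted test does not reject. Their theory culminates in the statement that $\Pr(\widehat d=d^*)\to1$ whenever the level satisfies $\alpha_n\to0$ and $(\log\alpha_n)/n\to0$. We give a short proof of this theorem and of the limit results on which it rests.

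### 1.1 A motivating example

*Example 1 (Known rules).* Suppose that the representation and the optimal prediction rules are known. The test then compares two overlapping averages of i.i.d. losses. At a sufficient order the shared observations cancel, and the rest pair off into i.i.d. differences with mean zero. At an insufficient order the averages have different limits, so the statistic grows like $\sqrt n$. Every threshold that diverges more slowly than $\sqrt n$ separates the two cases.

The proof below transfers this reasoning to learned rules.

### 1.2 Limitations of the existing proof

The only proof we know of is the original one. Besides a root-$n$ expansion and a central limit theorem under the null, it uses:

1. a second root-$n$ expansion under the alternative, specific to squared loss and containing a random bias;
2. a second central limit theorem, for the contrast recentered by that bias;
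3. a variance-consistency argument imported from Chen et al. (2024);
4. Pólya's theorem, three times, to handle moving thresholds;
5. root-$n$ consistency of the estimated standard deviation.

The last rate is asserted without derivation, and it can fail when the loss has only two moments.

### 1.3 Our contributions

- **A shorter, self-contained proof.** Items 1, 2, 4 and 5 are removed, and item 3 becomes a triangle inequality. The reason is that the underestimation bound contains a fixed margin $\delta$, which is of order $\sqrt n$ standard errors wide. Gaussian fluctuations are negligible at that scale. For the null limit the mechanism remains the usual one, but the loss error is bounded in a single step.
- **The full conclusions under fewer conditions.** The rate condition (C2′) of Yu et al. (2026) and the restriction to squared loss are unnecessary. The underestimation bound does not need their (C1) or (C2) either.

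### 1.4 Related literature

The procedure and the three theorems are due to Yu et al. (2026). The overlapping split comes from Chen et al. (2024), who build on Williamson et al. (2023) and Dai et al. (2024). Their power analysis also proceeds through an expansion under the alternative.

Our tools are classical. Bounding a held-out average by its moments given the training data is the standard sample-splitting argument; see Schick (1986), Chernozhukov et al. (2018) and Kennedy et al. (2020, Lemma 2). Bayle et al. (2020) and Fava (2026) prove more general limit theorems for cross-validation, which are not needed here.

Describing a test under the alternative by the limit of its statistic divided by $\sqrt n$ is the idea of Bahadur (1960). Order selection by tests with slowly vanishing levels appears in Pötscher (1983), Robin and Smith (2000) and Chen and Fang (2019). Our contribution is to show that this first-order argument suffices for POD, including its Gaussian-form underestimation bound.

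### 1.5 Structure

Section 2 recalls the procedure, Section 3 states the results, and Section 4 concludes. Section A of the Supplementary Material contains the complete proof, and Section B discusses the conditions.

**Notation.** Let $Z_1,\dots,Z_n$ be i.i.d. with law $\mathbb P$. For a possibly data-dependent function $f$ and an index set $S$, put
$$
\mathbb Pf=\int f\,d\mathbb P,\qquad \mathbb P_Sf=\frac1{|S|}\sum_{i\in S}f(Z_i),\qquad s_S(f)=\{\mathbb P_S(f-\mathbb P_Sf)^2\}^{1/2}.
$$
We write $\to_p$ and $\rightsquigarrow$ for convergence in probability and in distribution. The standard normal distribution function is $\Phi$, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

## 2 Methodology

This section restates the setting of Yu et al. (2026).

### 2.1 Predictiveness-induced order

Write $Z=(R,X,Y)$, where $(X,Y)$ is observed, $R\in\mathbb R^D$ is the unobserved oracle representation, and $D=d_{\max}$ is fixed. Let $\ell$ be a loss and $\mathcal G$ a class of prediction rules on $\mathbb R^D$. Let $\mathcal G_d$ consist of the rules in $\mathcal G$ that use only the first $d$ coordinates.

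Let $g_d$ minimize $\mathbb E\,\ell(Y,g(R))$ over $\mathcal G_d$, with minimum $\mathcal L_d$. Define
$$
\Delta_d=\mathcal L_d-\mathcal L_D,\qquad d^*=\min\{d:\Delta_d=0\}.
$$
The classes are nested, so $\Delta_d$ is nonnegative and nonincreasing. Hence the hypothesis $H_{0,d}:\Delta_d=0$ holds exactly when $d\ge d^*$.

The *oracle loss* at order $d$ is
$$
h_d(Z)=\ell\big(Y,g_{\min(d,d^*)}(R)\big).
$$
It has mean $\mathcal L_d$, and it is the same function for all $d\ge d^*$. Set
$$
\sigma_d^2=\operatorname{var}\{h_d(Z)\},\qquad \nu_d^2=(1-\tau)(\sigma_d^2+\sigma_{d^*}^2),
$$
where $\tau\in[0,1)$ is a fixed overlap proportion. As in the original statements, each result presupposes that these variances are finite at the orders it concerns.

### 2.2 Testing a candidate order

Fix $K\ge2$ and put $m=n/(2-\tau)$. Independently of the data, split the indices into balanced folds $I_1,\dots,I_K$. Write each fold as $I_k=A_k\cup B_k$, where $A_k$ and $B_k$ have equal size and share a proportion $\tau$ of their elements. In the original notation, $A_k=I_{k,a}\cup I_{k,o}$ and $B_k=I_{k,b}\cup I_{k,o}$. To allow for rounding, we require only that the sizes are nonrandom and satisfy
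$$
|A_k|=|B_k|\sim m/K,\qquad |A_k\setminus B_k|\sim(1-\tau)m/K. \tag{1}
$$

The data outside $I_k$ yield a reduction map $\widehat\varphi_{-k}$ and rules $\widehat g_{-k;d}\in\mathcal G_d$. The *fitted loss* and its error are
$$
\widehat h_{d,k}(Z)=\ell\big(Y,\widehat g_{-k;d}\circ\widehat\varphi_{-k}(X)\big),\qquad e_{d,k}=\widehat h_{d,k}-h_d.
$$
The test statistic is $\widehat T_d=\sqrt m\,\widehat\psi_d/\widehat\nu_d$, defined arbitrarily if $\widehat\nu_d=0$, where
$$
\widehat\psi_d=\frac1K\sum_{k=1}^K\big(\mathbb P_{A_k}\widehat h_{d,k}-\mathbb P_{B_k}\widehat h_{D,k}\big),\qquad
\widehat\nu_d^2=\frac{1-\tau}K\sum_{k=1}^K\big\{s_{I_k}^2(\widehat h_{d,k})+s_{I_k}^2(\widehat h_{D,k})\big\}. \tag{2}
$$

### 2.3 Sequential selection

The estimator $\widehat d$ is the least $d\in\{0,\dots,D\}$ with $\widehat T_d<z_{1-\alpha}$, or $D$ if there is none. Therefore
$$
\{\widehat d<d^*\}=\bigcup_{d<d^*}\{\widehat T_d<z_{1-\alpha}\},\qquad \{\widehat d>d^*\}\subseteq\{\widehat T_{d^*}\ge z_{1-\alpha}\}. \tag{3}
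$$

## 3 Theoretical results

### 3.1 Asymptotic null distribution

The following conditions are those of Yu et al. (2026). They apply to every $d\ge d^*$ and every fold. The norm is any fixed norm on functions of $Z$, with $g\circ\varphi$ evaluated at $X$ and $g_{d^*}$ at $R$.

**(C1)** There is $C>0$ such that, along any sequence of pairs $(\varphi,g)$ with $g\in\mathcal G_d$ and $\|g\circ\varphi-g_{d^*}\|\to0$, eventually
$$
\big|\mathbb E\,\ell(Y,g\circ\varphi(X))-\mathcal L_{d^*}\big|\le C\|g\circ\varphi-g_{d^*}\|^2.
$$

**(C2)** $\|\widehat g_{-k;d}\circ\widehat\varphi_{-k}-g_{d^*}\|=o_{\mathbb P}(n^{-1/4})$.

**(C3)** $\mathbb Pe_{d,k}^2=o_{\mathbb P}(1)$.

**Theorem 1 (Null distribution).** *If (C1)–(C3) hold and $d\ge d^*$, then $\sqrt m\,\widehat\psi_d\rightsquigarrow\mathcal N(0,\nu_d^2)$, where $\nu_d^2=2(1-\tau)\sigma_{d^*}^2$.*

**Proposition 1.** *If (C3) holds and $d\ge d^*$, then $\widehat\nu_d^2\to_p\nu_d^2$.*

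When $\sigma_{d^*}>0$, Slutsky's lemma gives $\widehat T_{d^*}\rightsquigarrow\mathcal N(0,1)$. By (3), $\limsup_n\Pr(\widehat d>d^*)\le\alpha$.

### 3.2 Probability bounds for underestimation

Below the true order we assume only convergence of the loss, with no rate.

**(C3′)** $\mathbb Pe_{d,k}^2=o_{\mathbb P}(1)$ for every $0\le d<d^*$ and every fold.

Yu et al. (2026) work here with squared loss. They assume (C3′) for $d\ge1$ and use the training mean at $d=0$. Section A.5 checks that the case $d=0$ then holds automatically, so their hypotheses imply ours.

Put $\nu_{d,\eta}^2=\nu_d^2+\tau\operatorname{var}\{h_d(Z)-h_{d^*}(Z)\}$. This is positive exactly when $\nu_d>0$, which is therefore the condition for the next bound to be defined.

**Theorem 2 (Underestimation).** *Suppose that (C3) and (C3′) hold and that $\nu_d>0$ for $d<d^*$. For each $\delta>0$, uniformly in $\alpha\in(0,1)$,*
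$$
\Pr(\widehat d<d^*)\le\sum_{d=0}^{d^*-1}\Phi\left(\frac{\nu_dz_{1-\alpha}-\sqrt m\,(\Delta_d-\delta)}{\nu_{d,\eta}}\right)+o(1).
$$

### 3.3 Consistency

**Theorem 3 (Consistency).** *Suppose that (C1)–(C3) and (C3′) hold and that $\sigma_{d^*}>0$. If $\alpha_n\to0$ and $(\log\alpha_n)/n\to0$, then $\Pr(\widehat d=d^*)\to1$.*

*Remark 1.* Yu et al. (2026) assume $\sigma_{d^*}>0$ tacitly when they studentize. Section B.1 shows that the theorem is false without it.

## 4 Concluding remarks

The two errors of POD have different causes. Overestimation is decided at scale $n^{-1/2}$, which is why curvature and a learning rate enter. Underestimation is decided at constant scale, where convergence of the fitted losses is enough. Like the original results, ours concern fixed predictiveness gaps. Gaps that shrink at rate $n^{-1/2}$ would call for a distributional analysis under the alternative.

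# Supplementary Material

## A Proofs

We use Markov's inequality, Slutsky's lemma, the weak law of large numbers for i.i.d. integrable variables, and, once, the central limit theorem for i.i.d. variables with finite variance.

### A.1 Replacing fitted losses by oracle losses

**Lemma A.1.** *Fix $d$, $k$ and $S\in\{A_k,B_k,I_k\}$. Suppose that $e=e_{d,k}$ satisfies $\mathbb Pe^2=o_{\mathbb P}(1)$.*

*(a) We have $\mathbb P_S\widehat h_{d,k}\to_p\mathcal L_d$ and $s_S(\widehat h_{d,k})\to_p\sigma_d$.*

*(b) If also $\mathbb Pe=o_{\mathbb P}(n^{-1/2})$, then $\mathbb P_Se=o_{\mathbb P}(n^{-1/2})$.*

*Proof.* Let $\mathcal F$ be generated by the splits, the observations outside $I_k$, and any auxiliary randomness of the learners. Given $\mathcal F$, the function $e$ is fixed and the observations in $S$ are i.i.d. with law $\mathbb P$. So on the event $\{\mathbb Pe^2<\infty\}$, whose probability tends to one,
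$$
\mathbb E(\mathbb P_Se^2\mid\mathcal F)=\mathbb Pe^2,\qquad
\mathbb E\{n(\mathbb P_Se)^2\mid\mathcal F\}\le n(\mathbb Pe)^2+\frac n{|S|}\,\mathbb Pe^2.
$$
A variable $W\ge0$ is $o_{\mathbb P}(1)$ whenever its conditional mean is, because Markov's inequality gives $\Pr(W>\varepsilon)\le\Pr\{\mathbb E(W\mid\mathcal F)>t\}+t/\varepsilon$ for all $t,\varepsilon>0$. Since $n/|S|$ is bounded, this proves (b), and it also shows that $\mathbb P_Se^2=o_{\mathbb P}(1)$.

Adding $e$ to $h_d$ changes its empirical mean by $\mathbb P_Se$. By the triangle inequality, it changes its empirical standard deviation by at most $s_S(e)$. Both changes are $o_{\mathbb P}(1)$, because
$$
(\mathbb P_Se)^2+s_S^2(e)=\mathbb P_Se^2.
$$
The law of large numbers for $h_d$ and $h_d^2$ now gives (a). ∎

### A.2 Proofs of Theorem 1 and Proposition 1

Proposition 1 follows by inserting Lemma A.1(a) into (2).

For Theorem 1, note that the inequality in (C1) holds for all pairs with $\|g\circ\varphi-g_{d^*}\|$ below some fixed $\rho>0$. Otherwise, violating pairs at distances below $1/j$, $j=1,2,\dots$, would contradict (C1). By (C2), it follows that $\mathbb Pe_{d,k}=o_{\mathbb P}(n^{-1/2})$ for every $d\ge d^*$. Since $h_d=h_D=h_{d^*}$, Lemma A.1(b) gives
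$$
\widehat\psi_d=\frac1K\sum_{k=1}^K(\mathbb P_{A_k}-\mathbb P_{B_k})h_{d^*}+o_{\mathbb P}(n^{-1/2}).
$$

The terms indexed by $A_k\cap B_k$ cancel. Pair the indices $i\in A_k\setminus B_k$ with the indices $i'\in B_k\setminus A_k$ in increasing order. Over all folds, the differences $h_{d^*}(Z_i)-h_{d^*}(Z_{i'})$ form $N\sim(1-\tau)m$ i.i.d. variables $W_j$ with mean zero and variance $2\sigma_{d^*}^2$. Each fold's sum is $O_{\mathbb P}(\sqrt n)$, and its weight is $1/(K|A_k|)\sim1/m$ by (1). Hence
$$
\sqrt m\,\widehat\psi_d=\frac1{\sqrt m}\sum_{j=1}^NW_j+o_{\mathbb P}(1), \tag{A.1}
$$
and the central limit theorem gives the limit $\mathcal N(0,2(1-\tau)\sigma_{d^*}^2)$. ∎

### A.3 Proof of Theorem 2

Let $d<d^*$. Inserting Lemma A.1(a) into (2) gives
$$
\widehat T_d/\sqrt m\ \to_p\ \Delta_d/\nu_d>0. \tag{A.2}
$$
Thus $\Pr(\widehat T_d<t_n)\to0$ for $t_n=\sqrt m\,(\Delta_d-\delta/2)/\nu_d$.

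If $z_{1-\alpha}\le t_n$, then $\Pr(\widehat T_d<z_{1-\alpha})\le\Pr(\widehat T_d<t_n)=o(1)$. If $z_{1-\alpha}>t_n$, then the $d$th term of the asserted bound is at least $\Phi\{\sqrt m\,\delta/(2\nu_{d,\eta})\}=1-o(1)$. In both cases $\Pr(\widehat T_d<z_{1-\alpha})$ is at most that term plus a quantity that tends to zero and does not depend on $\alpha$. Sum over $d<d^*$ and use (3). ∎

### A.4 Proof of Theorem 3

Put $z_n=z_{1-\alpha_n}$. Then $z_n\to\infty$, and for large $n$ we have $\alpha_n=1-\Phi(z_n)\le\exp(-z_n^2/2)$. Therefore $z_n^2\le2\log(1/\alpha_n)=o(m)$.

By (A.2), $\Pr(\widehat T_d<z_n)\to0$ for each $d<d^*$. The leading term of (A.1) has mean zero and bounded variance, and $\widehat\nu_{d^*}\to_p\nu_{d^*}>0$. So $\widehat T_{d^*}=O_{\mathbb P}(1)$, and $\Pr(\widehat T_{d^*}\ge z_n)\to0$. The result follows from (3), with no use of a central limit theorem. ∎

### A.5 Order zero under squared loss

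Here $g_0=\mu=\mathbb EY$, and $\widehat g_{-k;0}=\mu+u$ is the training mean, so $u\to_p0$. Expanding the square gives $e_{0,k}(Z)=\|u\|_2^2-2u^\top(Y-\mu)$. Hence
$$
\mathbb Pe_{0,k}^2=\|u\|_2^4+4u^\top\operatorname{var}(Y)\,u=o_{\mathbb P}(1),
$$
which is (C3′) at $d=0$. ∎

## B Discussion of the theoretical conditions

Nothing in this section is used in Section A.

### B.1 Positivity of the oracle variance

Take squared loss, $Y=X\sim\mathcal N(0,1)$, $D=2$ and $R=(X,0)$. Then $d^*=1$ and $\sigma_{d^*}=0$. Let $\widehat\varphi_{-k}(x)=(x,0)$. At orders $0$, $1$ and $2$, use the training mean, the rule $(1+1/n)r_1$ and the rule $r_1$, respectively.

Conditions (C1)–(C3) hold in the $L_2(\mathbb P)$ norm, and (C3′) holds by Section A.5. The original (C2′), which concerns $1\le d<d^*$, is vacuous. The fitted losses at orders $1$ and $2$ are $X^2/n^2$ and $0$, so $\widehat T_1/\sqrt m\to_p\{2(1-\tau)\}^{-1/2}$. Together with (A.2) at $d=0$, this gives $\Pr(\widehat d=2)\to1$ for every level sequence in Theorem 3.

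### B.2 Growing predictor dimension

In factor regression the dimension of $X$ may grow with $n$ while the law of $(R,Y)$ stays fixed. Section A applies limit theorems only to functions of $(R,Y)$. It therefore covers this setting unchanged, provided that the constant $C$ and the radius $\rho$ for (C1) do not depend on $n$. For squared loss and the $L_2(\mathbb P)$ norm, if $g_{d^*}(R)=\mathbb E(Y\mid X,R)$, then Pythagoras' theorem gives $C=1$ for every $\rho$.
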